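\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},nosep}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal angle-based rates of projection methods for many subspaces can fail in Hilbert space and are not computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two subspaces of a Euclidean space, the optimal linear rate of the averaged alternating modified reflections (AAMR) method is an explicit function of the Friedrichs angle. We study the best rate that can be guaranteed for finitely many subspaces when the principal angles between every two of their orthogonal complements are known exactly, but their multiplicities are not. For two subspaces, and for any number of subspaces with linearly independent complements, this rate is given by a formula valid in every Hilbert space. We prove that both properties are lost in general. There is a finite family of hyperplanes such that all Euclidean families with the same angles have exactly its rate, whereas on one family in $\ell^2$ with these angles every method built from projections and linear combinations is arbitrarily slow. Moreover, no algorithm computes the optimal rate, or decides whether it is smaller than one. This holds for Euclidean spaces and for Hilbert spaces, already for a fixed (large) number of subspaces.
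\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{averaged alternating modified reflections (AAMR) method} of Arag\'on Artacho and Campoy~\cite{AAMR} computes the projection onto an intersection of convex sets from the individual projections. We consider closed subspaces $U_1,\ldots,U_m$ of a real Hilbert space $\Hi$, so that, for a given $z\in\Hi$, the problem reads
\begin{equation}\label{eq:problem}
\text{Find } P_{U_\cap}(z),\quad\text{where } U_\cap:=U_1\cap\cdots\cap U_m.
\end{equation}
For two subspaces $U$ and $V$, the AAMR iteration is affine, with linear part
\begin{equation}\label{eq:T}
T_{U,V,\alpha,\beta}:=(1-\alpha)I+\alpha(2\beta P_V-I)(2\beta P_U-I),\qquad \alpha\in\,]0,1],\ \beta\in\,]0,1[\,.
\end{equation}
Its rate in $\R^n$ was determined in~\cite{AC}. With the best parameters it is $(1-\sin\theta_F)/(1+\sin\theta_F)$, where $\theta_F$ is the Friedrichs angle. The authors asked whether their results extend to infinite-dimensional spaces.

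That work belongs to a long effort to express rates through angles. For two subspaces, exact formulas are also available for alternating projections~\cite{KW}, the Douglas--Rachford method~\cite{BCNPW14} and their relaxations~\cite{BCNPW16,FG}. For more subspaces there are many estimates, see e.g.~\cite{BGM,DH,Fe,KW}, and a formula for simultaneous projections in terms of an angle in a product space~\cite{RZ}. Splitting methods for several subspaces are studied in~\cite{AL,BSW}. The angles of the pairs no longer determine the behavior of an individual family~\cite{BKRS,DH}, and convergence can be arbitrarily slow in infinite dimensions~\cite{BGM,BDH}. The natural goal is therefore the best bound valid for \emph{all} families with given pairwise angles. Two questions arise: what is this bound, and does a bound valid in all Euclidean spaces remain valid in Hilbert space?

We show that the first question has no algorithmic answer and that the answer to the second is negative. By the angles of a family we always mean the sets of principal angles between the normal spaces $U_i^\perp$ and $U_j^\perp$. Our results are the following.
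\begin{enumerate}[label=\textup{(\alph*)}]
\item The formula of~\cite{AC} holds in every Hilbert space. It also yields the optimal rate and parameters for any number of subspaces with linearly independent normal spaces (Theorems~\ref{th:two} and~\ref{th:independent}). This part uses standard tools.
\item There is a finite family of hyperplanes whose angles determine the error bounds of every linear projection method, in Euclidean spaces of any dimension. Yet one family in $\ell^2$ with the same angles makes all methods built from projections and linear combinations arbitrarily slow, even those with adaptive coefficients (Theorem~\ref{th:gap}).
\item It is undecidable whether the angles of a given family guarantee a uniform linear rate, and the optimal rate is not computable. This holds in the Euclidean and in the Hilbert setting. The input can be restricted either to hyperplanes or to a fixed number of rational subspaces (Theorems~\ref{th:undecidable} and~\ref{th:fixed}).
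\end{enumerate}

Both (b) and (c) rest on Theorem~\ref{th:encoding}: for every finitely presented group there are angles whose realizations are described by the orthogonal representations of the group, and the rate is governed by the spectrum of one prescribed element. Encoding groups in subspaces is an established idea. It was carried out with dimension data by K\"uhne and Yashfe~\cite{KY} and with lattice relations by Fritz~\cite{Fr}. Slofstra~\cite{Sl} used Higman's group to separate finite- and infinite-dimensional strategies for nonlocal games. The description of subspaces by Gram operators is also classical~\cite{SS,Su}. To our knowledge, the encoding of convergence rates by pairwise angles and its consequences are new.

Section~\ref{sec:prelim} fixes the notation and collects the facts we use. Section~\ref{sec:rate} contains the positive results, and Section~\ref{sec:encoding} the encoding. Euclidean and Hilbert spaces are compared in Section~\ref{sec:comparison}, and computability is treated in Section~\ref{sec:computability}. Section~\ref{sec:conclusions} discusses the limits of the results.

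\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are real, and the spectrum $\sigma(\cdot)$ of an operator is that of its complexification. An operator is \emph{orthogonal} if it is a surjective linear isometry. The cosine of the Friedrichs angle between two closed subspaces is $c_F(U,V):=\|P_VP_U-P_{U\cap V}\|$. It satisfies $c_F(U,V)=c_F(U^\perp,V^\perp)$, see~\cite{D95}.

A \emph{system} is a tuple $\cU=(U_1,\ldots,U_m)$ of $m\geq2$ closed proper subspaces of a Hilbert space $\Hi$, with $U_\cap\neq\{0\}$. It is \emph{Euclidean} if $\dim\Hi<\infty$. We call $N_i:=U_i^\perp$ the \emph{normal spaces} and write $Q_i:=P_{N_i}$. The condition $U_\cap\neq\{0\}$ can always be met, without changing the normal spaces, by adding one new line to $\Hi$ and to every $U_i$.

\begin{definition}
The \emph{angle sets} of $\cU$ are
$$\Theta_{ij}:=\left\{\theta\in[0,\tfrac\pi2]:\cos^2\theta\in\sigma(Q_iQ_j|_{N_i})\right\},\qquad i\neq j.$$
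Two systems are \emph{isogonal} if they have the same angle sets.
\end{definition}

In a Euclidean space, $\Theta_{ij}$ is the set of principal angles between $N_i$ and $N_j$, together with $\frac\pi2$ when $\dim N_i>\dim N_j$. For two hyperplanes it consists of the angle between them.

Two systems $\cU$ and $\cV$ are \emph{congruent} if some orthogonal operator $U_\cap^\perp\to V_\cap^\perp$ maps each $U_i^\perp$ onto $V_i^\perp$. A \emph{multiple} of $\cU$ is a system $(U_i\otimes K)_i$, with $K$ a nonzero Hilbert space. If $W_i$ is an isometry from some Hilbert space into $\Hi$ with range $N_i$, then $G:=(W_i^*W_j)_{i,j}$ is a \emph{Gram operator} of $\cU$. Finally, we set
$$\lambda(\cU):=\inf\Big\{\sum_{i=1}^m\|Q_ix\|^2: x\in U_\cap^\perp,\ \|x\|=1\Big\},$$
which is positive for every Euclidean system.

\begin{fact}\label{fact:gram}
Let $G$ be a Gram operator of $\cU$.
\begin{enumerate}
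\item The squared cosines of the angles in $\Theta_{ij}$ form $\sigma(G_{ij}G_{ij}^*)$. In particular, for $\theta<\frac\pi2$, one has $\Theta_{ij}=\Theta_{ji}=\{\theta\}$ if and only if $G_{ij}/\cos\theta$ is orthogonal.
\item Systems with a common Gram operator are congruent.
\item $\lambda(\cU)=\inf(\sigma(G)\setminus\{0\})$.
\end{enumerate}
\end{fact}
\begin{proof}
Item~(i) follows from $W_i^*Q_jW_i=G_{ij}G_{ij}^*$. Let $W:=(W_1,\ldots,W_m)$, whose range is dense in $U_\cap^\perp$. If $W^*W=W'^*W'$, then $Wx\mapsto W'x$ extends to a congruence. For~(iii), the operator $\sum_iQ_i=WW^*$ has kernel $U_\cap$ and the same nonzero spectrum as $G=W^*W$.
\end{proof}

\subsection{The AAMR operator for finitely many subspaces}

Following~\cite{AAMR}, problem~\eqref{eq:problem} is solved by applying AAMR in $\Hi^m$ to
$$\mathbf D:=\{(x,\ldots,x):x\in\Hi\}\quad\text{and}\quad\mathbf U:=U_1\times\cdots\times U_m.$$
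As in~\cite{AC}, we measure its rate through the powers of the operator~\eqref{eq:T}:
$$\gamma_{\alpha,\beta}(\cU):=\lim_{k\to\infty}\left\|T_{\mathbf D,\mathbf U,\alpha,\beta}^k-P_{\mathbf D^\perp\cap\mathbf U^\perp}\right\|^{1/k},\qquad\gamma(\cU):=\inf_{\alpha,\beta}\gamma_{\alpha,\beta}(\cU).$$

\begin{definition}
The \emph{optimal Euclidean rate} for the angles of a Euclidean system $\cU$ is
$$\gamma_E(\cU):=\inf_{\alpha,\beta}\ \sup\{\gamma_{\alpha,\beta}(\cV):\cV\text{ is Euclidean and isogonal to }\cU\}.$$
The \emph{optimal Hilbert rate} $\gamma_H(\cU)$ is defined in the same way, with all isogonal systems admitted. The infima of $\lambda(\cV)$ over these two classes are denoted by $\lambda_E(\cU)$ and $\lambda_H(\cU)$.
\end{definition}

For $c\in[0,1]$, let $M(c)$ be the matrix of~\eqref{eq:T} for the lines in $\R^2$ spanned by $(1,0)$ and $(c,\sqrt{1-c^2})$. Let $f_{\alpha,\beta}(c)$ be its spectral radius, and put
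$$F_{\alpha,\beta}(c):=\max\{1-4\alpha\beta(1-\beta),\,f_{\alpha,\beta}(c)\}.$$

\begin{fact}\label{fact:AC}
One has $f_{\alpha,\beta}(c)=\big|1-\alpha+\alpha\big(\beta c+\sqrt{\beta^2c^2-2\beta+1}\big)^2\big|$, where the root may be imaginary. This function is continuous and nondecreasing, with $f_{\alpha,\beta}(0)=|1-2\alpha\beta|$ and $f_{\alpha,\beta}(1)=1$. For $\theta\in\,]0,\frac\pi2]$,
$$\min_{\alpha,\beta}F_{\alpha,\beta}(\cos\theta)=\frac{1-\sin\theta}{1+\sin\theta},$$
and the minimum is attained at $\alpha=1$ and $\beta=1/(1+\sin\theta)$.
\end{fact}
\begin{proof}
See~\cite[Theorems~3.1 and~3.2]{AC} and their proofs.
\end{proof}

\subsection{Representations of finitely presented groups}

A \emph{representation} of a group is a homomorphism into the orthogonal group of a nonzero Hilbert space.

\begin{fact}\label{fact:groups}
The following hold.
\begin{enumerate}
\item If an element of a finitely generated group is trivial in every finite quotient, then it is trivial in every finite-dimensional representation.
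\item In a free product, a cyclically reduced word of length at least two has infinite order. A free product of finitely many finite groups is residually finite.
\item Higman's group $\langle x_1,\ldots,x_4\mid x_i^{-1}x_{i+1}x_i=x_{i+1}^2,\ i\in\mathbb Z/4\mathbb Z\rangle$ has no nontrivial finite quotient, and $x_1$ has infinite order.
\end{enumerate}
\end{fact}
\begin{proof}
Item~(i) follows from Malcev's theorem that finitely generated linear groups are residually finite~\cite{Ma}. For~(ii) see~\cite[Chapter~IV]{LS} and~\cite{Gr}, and for~(iii) see~\cite{Hi}.
\end{proof}

Note that an element of infinite order in a residually finite group has unbounded orders in the finite quotients.

\begin{fact}\label{fact:undecidable}
The following hold.
\begin{enumerate}
\item No algorithm decides from a finite presentation whether the group is trivial, and none decides whether it has a nontrivial finite quotient.
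\item There is a finitely presented group for which no algorithm decides whether a given word is trivial, and none decides whether it is trivial in every finite quotient.
\end{enumerate}
\end{fact}
\begin{proof}
Item~(i) consists of the Adian--Rabin theorem~\cite[Chapter~IV]{LS} and the main theorem of Bridson and Wilton~\cite{BW}. For~(ii), take the direct product of a group given by the Novikov--Boone theorem~\cite[Chapter~IV]{LS} and one given by Slobodskoi's theorem~\cite{Slo}, as stated in~\cite[Section~2]{BW}.
\end{proof}

We identify the simplices of a simplicial complex with their nonempty sets of vertices. A \emph{cycle} is a simple closed edge path.

\begin{fact}\label{fact:complex}
From a finite presentation of a group $\Gamma$ and words $g_0,\ldots,g_r$, one can construct a finite connected two-dimensional simplicial complex $\Delta$ with fundamental group $\Gamma$, and pairwise disjoint cycles $Z_0,\ldots,Z_r$ with two properties. The cycle $Z_j$ represents the conjugacy class of $g_j$, and the vertices of a simplex that lie on $Z_j$, if any, form a vertex or an edge of $Z_j$.
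\end{fact}
\begin{proof}
For each $j$, attach a cylinder to the presentation complex by gluing one end along $g_j$. The homotopy type does not change. Triangulate so that the free ends $Z_j$ are subcomplexes. One more barycentric subdivision makes them full subcomplexes.
\end{proof}

A \emph{cocycle} on $\Delta$ is a family of orthogonal operators $a_{uv}$ on a nonzero Hilbert space $K$, indexed by pairs of equal or adjacent vertices, such that
$$a_{uv}a_{vw}=a_{uw}\quad\text{whenever }\{u,v,w\}\in\Delta.$$
The product of these operators along an edge path is its \emph{holonomy}. Holonomies of the loops at a base vertex define a representation $\rho_a$ of $\Gamma$, because $\Gamma$ is the edge-path group of $\Delta$~\cite[Section~3.6]{Sp}. Every representation $\rho$ arises from a cocycle with values in $\rho(\Gamma)$: close each edge to a based loop through a fixed spanning tree, and apply $\rho$.

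For an orthogonal operator $h$ on $K$ we define
$$\phi(h):=\inf\{t>0:e^{\mathrm it}\in\sigma(h)\}\in[0,2\pi].$$
If $h^n=I$, then $\phi(h)\geq2\pi/n$. In the regular representation of a group, an element of order $n$ has $\phi=2\pi/n$. An element of infinite order acts there as a sum of bilateral shifts, so it has $\phi=0$.

\begin{fact}\label{fact:shift}
Let $b_1,\ldots,b_\ell$ be orthogonal operators on $K$, and define $S$ on $K^\ell$ by $(S\eta)_k:=b_k\eta_{k+1}$, with indices modulo $\ell$. Then $\phi(S)=\phi(b_1\cdots b_\ell)/\ell$.
\end{fact}
\begin{proof}
The operator $S^\ell$ is block diagonal, with blocks conjugate to $b_1\cdots b_\ell$. Also, $S$ is similar to $e^{2\pi\mathrm i/\ell}S$ through a diagonal matrix. Hence $\zeta\in\sigma(S)$ if and only if $\zeta^\ell\in\sigma(b_1\cdots b_\ell)$.
\end{proof}

\section{Convergence rate analysis}\label{sec:rate}

We first answer the question of~\cite{AC} for two subspaces.

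\begin{theorem}\label{th:two}
Let $U$ and $V$ be closed subspaces of a Hilbert space with $\{0\}\neq U\cap V\neq U$. For all $\alpha\in\,]0,1]$ and $\beta\in\,]0,1[\,$,
$$\lim_{k\to\infty}\left\|T_{U,V,\alpha,\beta}^k-P_{U^\perp\cap V^\perp}\right\|^{1/k}=F_{\alpha,\beta}(c_F(U,V)).$$
\end{theorem}
\begin{proof}
We may complexify. By Halmos' theorem~\cite{Ha}, the space is the orthogonal sum of $U\cap V$, $U\cap V^\perp$, $U^\perp\cap V$, $U^\perp\cap V^\perp$ and a space $K\oplus K$, on which
$$P_U=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad P_V=\begin{pmatrix}C^2&C\sqrt{I-C^2}\\C\sqrt{I-C^2}&I-C^2\end{pmatrix}.$$
Here $0\leq C\leq I$ and $\|C\|=c_F(U,V)$. On the first four summands, $T:=T_{U,V,\alpha,\beta}$ acts as the scalars $1-4\alpha\beta(1-\beta)$, $1-2\alpha\beta$, $1-2\alpha\beta$ and $1$. On the last one it acts as $M(C)$. The limit in question is the spectral radius of $T$ on the complement of the fourth summand.

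The entries of $M(C)$ commute, so $M(C)-\zeta I$ is invertible if and only if its operator-valued determinant is. Thus $\sigma(M(C))=\bigcup_{c\in\sigma(C)}\sigma(M(c))$. If $K\neq\{0\}$, the result follows from the monotonicity in Fact~\ref{fact:AC}. If $K=\{0\}$, then $c_F(U,V)=0$ and $U\cap V^\perp\neq\{0\}$, and this summand contributes $f_{\alpha,\beta}(0)$.
\end{proof}

\begin{corollary}\label{cor:rates}
Let $\Phi(t):=(\sqrt m-\sqrt t)/(\sqrt m+\sqrt t)$. Every system satisfies $\gamma(\cU)=\Phi(\lambda(\cU))$, and every Euclidean system satisfies
$$\gamma_E(\cU)=\Phi(\lambda_E(\cU))\quad\text{and}\quad\gamma_H(\cU)=\Phi(\lambda_H(\cU)).$$
When the argument $t$ of $\Phi$ is positive, the rate is attained with $\alpha=1$ and $\beta=\sqrt m/(\sqrt m+\sqrt t)$.
\end{corollary}
\begin{proof}
The unit vectors of $\mathbf D$ orthogonal to $\mathbf D\cap\mathbf U$ have the form $(x,\ldots,x)/\sqrt m$, with $x\in U_\cap^\perp$ and $\|x\|=1$. Hence $c_F(\mathbf D,\mathbf U)^2=1-\lambda(\cU)/m$, cf.~\cite{BGM,RZ}. Apply Theorem~\ref{th:two} and Fact~\ref{fact:AC}, noting that $F_{\alpha,\beta}$ is continuous and nondecreasing.
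\end{proof}

The next result gives both optimal rates when the sum of the normal spaces is direct. The lower estimate for $\lambda$ in its proof is an elementary case of a theorem of Kassabov~\cite{Ka}.

\begin{theorem}\label{th:independent}
Let $\cU$ be a Euclidean system whose normal spaces are linearly independent. Let $C$ be the $m\times m$ matrix with zero diagonal and entries $c_{ij}:=c_F(U_i,U_j)$ for $i\neq j$. Then
$$\gamma_E(\cU)=\gamma_H(\cU)=\Phi\big(\max\{0,1-\|C\|\}\big).$$
\end{theorem}
\begin{proof}
Since $N_i\cap N_j=\{0\}$, we have $c_{ij}=\|Q_iQ_j\|$. A Gram operator of any isogonal system therefore has $\|G_{ij}\|=c_{ij}$, so $G\geq(1-\|C\|)I$. This gives $\lambda_H(\cU)\geq\max\{0,1-\|C\|\}$.

For the converse, pass to a multiple of $\cU$, so that all $d_i:=\dim N_i$ are at least two. Its Gram matrix $G$ is positive definite. The group $SO(d_i)$ is connected and acts transitively on the unit sphere. Hence, for $i<j$, there are paths $A_{ij}(t)\in SO(d_i)$ and $B_{ij}(t)\in SO(d_j)$, $t\in[0,1]$, starting at the identity, such that
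$$G_{ij}(t):=A_{ij}(t)^*G_{ij}B_{ij}(t)$$
has upper left entry $-c_{ij}$ at $t=1$. Complete these blocks to a symmetric matrix $G(t)$ with identity blocks on the diagonal, and let $\nu(t)$ be its least eigenvalue.

Whenever $\nu(t)>0$, the matrix $G(t)$ is a Gram matrix of a Euclidean system isogonal to $\cU$, so $\lambda_E(\cU)\leq\nu(t)$. We have $\nu(0)>0$. Moreover, $I-C$ is a principal submatrix of $G(1)$ and $C$ has nonnegative entries, so $\nu(1)\leq1-\|C\|$. By continuity, $\lambda_E(\cU)\leq\max\{0,1-\|C\|\}$. Since $\lambda_H\leq\lambda_E$, Corollary~\ref{cor:rates} completes the proof.
\end{proof}

\section{Systems with prescribed angles}\label{sec:encoding}

Fix a finitely presented group $\Gamma$, words $g_0,\ldots,g_r$ with $r\geq0$, and $\Delta,Z_0,\ldots,Z_r$ as in Fact~\ref{fact:complex}. We build systems whose angles record the spectra of $g_1,\ldots,g_r$, and whose rate records the spectrum of $g_0$ near~$1$.

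Let $\Delta^0$ be the vertex set, and let $v_1,\ldots,v_\ell$ be the consecutive vertices of $Z_0$, with indices modulo $\ell$. Denote by $(e_v)$ and $(f_k)$ the standard bases of $\R^{\Delta^0}$ and $\R^\ell$. Given a cocycle $a$ on $K$, put
$$\Hi:=(\R^{\Delta^0}\otimes K)\oplus(\R^\ell\otimes K)\oplus\R.$$
We write $e\otimes b$ for the operator $\xi\mapsto e\otimes b\xi$, and define three kinds of isometries $K\to\Hi$.
\begin{itemize}
\item For each simplex $s\in\Delta$, with a chosen vertex $o(s)\in s$,
$$W_s:=\frac1{\sqrt{|s|}}\sum_{v\in s}e_v\otimes a_{v\,o(s)}.$$
\item For $k=1,\ldots,\ell$,
$$Y_k:=\tfrac12(e_{v_k}+f_k)\otimes I+\tfrac12(e_{v_{k+1}}-f_{k+1})\otimes a_{v_{k+1}v_k}.$$
\item For $j=1,\ldots,r$, if $u_1,\ldots,u_n$ are the consecutive vertices of $Z_j$,
$$X_j:=\frac1{\sqrt n}\sum_{k=1}^ne_{u_k}\otimes b_k,\qquad b_1:=I,\quad b_{k+1}:=a_{u_{k+1}u_k}b_k.$$
We call $\{u_n,u_1\}$ the \emph{closing edge} of $Z_j$.
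\end{itemize}
Let $\cU(a)$ be the system whose normal spaces are the ranges of these isometries. The number of its members does not depend on $a$. The cocycle that is identically $1$ on $K=\R$ gives a system $\cU(1)$ of hyperplanes, with normal vectors whose entries lie in $\{0,\pm1\}$.

\begin{theorem}\label{th:encoding}
Let $a$ be a cocycle on $\Delta$.
\begin{enumerate}
\item For a cocycle $a'$, the systems $\cU(a)$ and $\cU(a')$ are isogonal if and only if $\sigma(\rho_a(g_j))=\sigma(\rho_{a'}(g_j))$ for $j=1,\ldots,r$.
\item Every system $\cV$ isogonal to $\cU(a)$ is congruent to $\cU(a')$ for some cocycle $a'$, which acts on a space of the same dimension as the normal spaces of $\cV$.
\item With $\delta:=\sin\big(\phi(\rho_a(g_0))/(2\ell)\big)$, one has $\frac13\delta^2\leq\lambda(\cU(a))\leq\delta^2$.
\item If $\rho_a$ is trivial, then $\cU(a)$ is congruent to a multiple of $\cU(1)$.
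\end{enumerate}
\end{theorem}
\begin{proof}
(i) We compute the Gram operator. By the cocycle identity, $a_{o(s)v}a_{v\,o(s')}$ does not depend on $v\in s\cap s'$. Hence $W_s^*W_{s'}$ is $|s\cap s'|/\sqrt{|s||s'|}$ times an orthogonal operator. The component of $Y_k$ in $\R^{\Delta^0}\otimes K$ is $W_{\{v_k,v_{k+1}\}}/\sqrt2$, up to an orthogonal factor on the right. So $W_s^*Y_k$ is also an orthogonal operator times a constant independent of $a$.

The ranges of the $Y_k$ are mutually orthogonal, because $e_{v_k}+f_k\perp e_{v_k}-f_k$. As the cycles are disjoint, the ranges of the $X_j$ are orthogonal to each other and to those of the $Y_k$.

If $s$ does not contain the closing edge of $Z_j$, then $W_s^*X_j$ is $|s\cap Z_j|/\sqrt{n|s|}$ times an orthogonal operator. If it does, then
$$W_s^*X_j=\frac1{\sqrt{n|s|}}\,a_{o(s)u_1}(I+h),\qquad h:=a_{u_1u_n}b_n,$$
and $h$ is conjugate to $\rho_a(g_j)^{-1}$. The two angle sets of this pair determine $\sigma(2I+h+h^*)$ and are determined by it. This is the same information as $\sigma(h)$, which lies on the unit circle and is symmetric about the real axis.

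(ii) We apply Fact~\ref{fact:gram}(i) to the constants just computed. Each normal space of $\cV$ is isomorphic to the normal space of some vertex, and adjacent vertices have isomorphic normal spaces through their edge. Since $\Delta$ is connected, all of them are isomorphic to one space $K'$. Choose isometries $W_s',Y_k',X_j'$ from $K'$ onto them.

The normal spaces of the vertices are mutually orthogonal. We identify their sum with $\R^{\Delta^0}\otimes K'$, so that $W'_{\{v\}}=e_v\otimes I$. The angles with the vertices show that the component of any of our isometries $R$ in this sum is
\begin{equation}\label{eq:component}
c\sum_{v\in B}e_v\otimes p_v,\qquad\text{with every }p_v\text{ orthogonal}.
\end{equation}
Here $(B,c)$ is $(s,|s|^{-1/2})$ for $W_s'$, $(\{v_k,v_{k+1}\},\frac12)$ for $Y_k'$, and $(Z_j,n^{-1/2})$ for $X_j'$. For $W_s'$ and $X_j'$ the operator~\eqref{eq:component} is already an isometry, so it equals $R$.

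For an edge $\{u,v\}$, write $W'_{\{u,v\}}=(e_u\otimes w_u+e_v\otimes w_v)/\sqrt2$ and define $a'_{uv}:=w_uw_v^*$. Set also $a'_{vv}:=I$. Let $R$ be as in~\eqref{eq:component}, and let $\{u,v\}\subset B$ be an edge, other than the closing edge when $R=X_j'$. By the computation in~(i), the operator
$$W_{\{u,v\}}'^*R=\sqrt2\,c\cdot\tfrac12\,(w_u^*p_u+w_v^*p_v)$$
is $\sqrt2\,c$ times an isometry. By strict convexity of the norm, the mean of two isometries is an isometry only if they coincide. Therefore,
\begin{equation}\label{eq:transport}
p_u=a'_{uv}p_v.
\end{equation}

For the triangles of $\Delta$, equation~\eqref{eq:transport} gives $a'_{uv}a'_{vw}=p_up_w^*=a'_{uw}$, so $a'$ is a cocycle. It also shows that, after multiplication on the right by orthogonal operators, $W_s'$ and $X_j'$ are given by the formulas defining $\cU(a')$. The same is true of the component of $Y_k'$ in $\R^{\Delta^0}\otimes K'$. Thus all Gram blocks involving some $W_s'$ or $X_j'$ agree with those of $\cU(a')$. The remaining blocks $Y_k'^*Y_l'$ are $I$ for $k=l$ and, by isogonality, $0$ otherwise. Now apply Fact~\ref{fact:gram}(ii).

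(iii) Write $x=(\xi,\eta,t)\in\Hi$ and $Y^*x:=(Y_k^*x)_{k=1}^\ell$, so that $\|Y^*\|\leq1$. Keeping only the vertices and the $Y_k$, we get
\begin{equation}\label{eq:energy}
\sum_i\|Q_ix\|^2\geq\|\xi\|^2+\|Y^*x\|^2,
\end{equation}
with equality if $\xi=0$. Moreover, $Y^*(0,\eta,t)=\frac12(I-S)\eta$, where $(S\eta)_k:=a_{v_kv_{k+1}}\eta_{k+1}$. In particular, the intersection of $\cU(a)$ is $\{0\}\oplus\ker(I-S)\oplus\R$.

By Fact~\ref{fact:shift} and the spectral theorem, the infimum of $\frac12\|(I-S)\eta\|$ over unit vectors $\eta\perp\ker(I-S)$ is $\sin(\phi(S)/2)=\delta$. This gives the upper bound. For $x$ orthogonal to the intersection we obtain $\delta\|\eta\|\leq\|Y^*x\|+\|\xi\|$, whence
$$\delta^2\|x\|^2\leq3\|\xi\|^2+2\|Y^*x\|^2.$$
The lower bound follows from~\eqref{eq:energy}.

(iv) Let $b_v$ be the holonomy of any path from the base vertex to $v$. It does not depend on the path, and $a_{uv}=b_u^*b_v$. Consider the orthogonal operator that acts as $b_v$ on $e_v\otimes K$ and as $b_{v_k}$ on $f_k\otimes K$. It maps the normal spaces of $\cU(a)$ onto those of $\cU(1)$ tensored with $K$.
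\end{proof}

\begin{corollary}\label{cor:hyperplanes}
From a finite presentation of $\Gamma$ and a word $g$, one can compute a system $\cU$ of hyperplanes, with normal vectors whose entries lie in $\{0,\pm1\}$, such that the following hold.
\begin{enumerate}
\item $\gamma_H(\cU)<1$ if and only if $g$ has finite order.
\item $\gamma_E(\cU)<1$ if and only if the orders of $g$ in the finite quotients of $\Gamma$ are bounded.
\item If $\Gamma$ is trivial, every system isogonal to $\cU$ is congruent to a multiple of $\cU$. If $\Gamma$ has no nontrivial finite quotient, this is true of every Euclidean system isogonal to $\cU$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $r=0$, $g_0=g$ and $\cU:=\cU(1)$. Up to congruence, the systems isogonal to $\cU$ are all the systems $\cU(a)$. By Theorem~\ref{th:encoding}(iii) and Corollary~\ref{cor:rates}, $\gamma_H(\cU)<1$ if and only if $\phi(\rho(g))$ is bounded away from zero over all representations $\rho$. The same holds for $\gamma_E(\cU)$, with finite-dimensional representations.

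If $g^n=1$, then $\phi(\rho(g))\geq2\pi/n$. If $g^n$ is trivial in every finite quotient, this bound holds for finite-dimensional $\rho$, by Fact~\ref{fact:groups}(i). The converse implications follow from the regular representations of $\Gamma$ and of its finite quotients. Item~(iii) follows from Theorem~\ref{th:encoding}(iv) and Fact~\ref{fact:groups}(i).
\end{proof}

\section{Comparison between Euclidean and Hilbert spaces}\label{sec:comparison}

The results of this section apply to other projection methods as well. Let $\mathcal P$ be the set of real polynomials $p$ in $m$ noncommuting variables with $p(1,\ldots,1)=1$, and put
$$E_p(\cU):=\|p(P_{U_1},\ldots,P_{U_m})-P_{U_\cap}\|.$$
This is the optimal error bound for the approximation $p(P_{U_1},\ldots,P_{U_m})z$ to the solution of~\eqref{eq:problem}. Examples of such approximations are the iterates of cyclic and simultaneous projections, with or without relaxation, and the shadow iterates of AAMR started at the origin. The operator inside the norm vanishes on $U_\cap$ and leaves $U_\cap^\perp$ invariant. Hence $E_p$, like $\lambda$, is unchanged under congruence and under passage to a multiple.

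We first note that the existence of a uniform linear rate does not depend on the choice of AAMR.

\begin{proposition}\label{prop:methods}
For a Euclidean system $\cU$, the following are equivalent, where $\cV$ ranges over all systems isogonal to $\cU$:
\begin{enumerate}
\item $\gamma_H(\cU)<1$;
\item $\sup_\cV\|P_{V_m}\cdots P_{V_1}-P_{V_\cap}\|<1$;
\item $\sup_\cV E_p(\cV)<1$ for some $p\in\mathcal P$.
\end{enumerate}
The same holds for $\gamma_E(\cU)$, with $\cV$ restricted to Euclidean systems.
\end{proposition}
\begin{proof}
Let $x_0\perp V_\cap$ be a unit vector and $x_i:=P_{V_i}x_{i-1}$. Then
$$d(x_0,V_i)^2\leq\|x_0-x_i\|^2\leq m\sum_{j=1}^m\|x_j-x_{j-1}\|^2=m(1-\|x_m\|^2).$$
Summing over $i$ gives $\|x_m\|^2\leq1-\lambda(\cV)/m^2$, so (i) implies~(ii). Clearly (ii) implies~(iii).

If (i) fails, then for each $\varepsilon>0$ some $\cV$ admits a unit vector $x\perp V_\cap$ within $\varepsilon$ of every $V_i$. A product of $j$ projectors moves $x$ by at most $j\varepsilon$. Hence $E_p(\cV)\geq1-C_p\varepsilon$, with $C_p$ depending only on $p$, and (iii) fails.
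\end{proof}

To include methods with adaptive coefficients, such as those based on line searches or circumcenters, define for a system $\cV$
$$\mathcal K_k(z):=\operatorname{span}\{P_{V_{i_1}}\cdots P_{V_{i_j}}z:\ 0\leq j\leq k,\ 1\leq i_1,\ldots,i_j\leq m\}.$$
Every vector obtained from $z$ by linear combinations and $k$ rounds of projections lies in $\mathcal K_k(z)$, however the coefficients are chosen.

\begin{theorem}\label{th:gap}
There exist a Euclidean system $\cU$ of hyperplanes, with normal vectors whose entries lie in $\{0,\pm1\}$, and a system $\cV$ in $\ell^2$ isogonal to $\cU$, such that the following hold.
\begin{enumerate}
\item Every Euclidean system $\cU'$ isogonal to $\cU$ satisfies $\gamma_{\alpha,\beta}(\cU')=\gamma_{\alpha,\beta}(\cU)$ for all $\alpha,\beta$, and $E_p(\cU')=E_p(\cU)$ for all $p\in\mathcal P$. In particular, $\gamma_E(\cU)=\gamma(\cU)<1$.
\item $\gamma_H(\cU)=\gamma(\cV)=1$. Moreover, for every sequence $\varepsilon_k\to0$ there is $z\in\ell^2$ such that
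$$d\big(P_{V_\cap}(z),\mathcal K_k(z)\big)\geq\varepsilon_k\quad\text{for all large }k.$$
\end{enumerate}
Given $q\geq2$, the two systems can be chosen so that, in addition, any $q$ members of $\cV$ form a system congruent to a multiple of the corresponding subsystem of $\cU$.
\end{theorem}
\begin{proof}
Apply Corollary~\ref{cor:hyperplanes} to Higman's group $\Gamma$ and $g=x_1$. Item~(i) follows from Corollary~\ref{cor:hyperplanes}(iii), since $\gamma_{\alpha,\beta}$ depends only on $\lambda$ and $m$.

Let $K$ be the orthogonal sum of countably many copies of $\ell^2(\Gamma)$, each carrying the regular representation. Let $a$ be the associated cocycle, whose values are translations, and set $\cV:=\cU(a)$. This system lies in a separable Hilbert space and is isogonal to $\cU$. By Theorem~\ref{th:encoding}(iii), $\lambda(\cV)=0$, so $\gamma(\cV)=1$.

The ambient space is $\R e\oplus\bigoplus_{n\geq1}\Hi_n$, where $e$ is a unit vector in the last summand of $\Hi$ and $\Hi_n$ comes from the $n$th copy of $\ell^2(\Gamma)$. Each $\Hi_n$ is invariant under the projectors $Q_i$ onto the normal spaces. We use its natural orthonormal basis. The shift $S$ from the proof of Theorem~\ref{th:encoding}(iii) permutes the basis vectors of $\R^\ell\otimes\ell^2(\Gamma)$, and all its orbits are infinite because $g$ has infinite order. Hence $V_\cap=\R e$.

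Let $y\in\Hi_n$ be the sum of $L$ consecutive basis vectors of one orbit. Then $W_s^*y=0$ for every $s$, and $Y^*y=\frac12(I-S)y$ has two nonzero coordinates. The matrices of $W_s$ and $Y_k$ have at most four nonzero entries in each column and at most one in each row. Therefore $Q_{i_1}\cdots Q_{i_j}y$ has at most $2\cdot4^j$ nonzero coordinates for $j\geq1$. All these vectors with $1\leq j\leq k$ are thus supported on a common set of at most
$$B_k:=2\sum_{j=1}^k(4m)^j$$
coordinates, whatever the value of $L$. Taking $L=2B_k$ and normalizing, we obtain a unit vector $y_{n,k}\in\Hi_n$ with
\begin{equation}\label{eq:far}
d\big(y_{n,k},\ \operatorname{span}\{Q_{i_1}\cdots Q_{i_j}y_{n,k}:1\leq j\leq k\}\big)^2\geq\tfrac12.
\end{equation}

Choose $1\leq k_0<k_1<\cdots$ so that $\varepsilon_k\leq2^{-n-1}$ for all $k>k_{n-1}$, and put
$$z:=e+\sum_{n\geq1}2^{-n}y_{n,k_n}.$$
Then $P_{V_\cap}(z)=e$. Let $k_{n-1}<k\leq k_n$. Any $x\in\mathcal K_k(z)$ equals $cz$, for some $c\in\R$, plus a combination of vectors $Q_{i_1}\cdots Q_{i_j}z$ with $1\leq j\leq k$. Considering its components in $\R e$ and $\Hi_n$, and using~\eqref{eq:far}, we find
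$$\|x-e\|^2\geq(c-1)^2+\tau c^2\geq\frac\tau{1+\tau}\geq4^{-n-1},\qquad\tau:=\tfrac12\,4^{-n}.$$
This proves~(ii).

For the last assertion, subdivide $\Delta$ before constructing the systems. The open stars of the original vertices are contractible and cover $\Delta$. By the Lebesgue number lemma, after enough barycentric subdivisions every connected union of at most $q$ simplices lies in one of them. Each member of $\cV$ is associated with one simplex, namely $s$ or $\{v_k,v_{k+1}\}$. In the union of $q$ such simplices all closed edge paths have trivial holonomy, so $a_{uv}=b_u^*b_v$ there for suitable orthogonal $b_v$. The proof of Theorem~\ref{th:encoding}(iv) then applies to these $q$ members.
\end{proof}

\begin{remark}
By the last assertion, the failure persists if one also prescribes the angles between intersections of boundedly many subspaces.
\end{remark}

\section{Computability of the optimal rates}\label{sec:computability}

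We call a Euclidean system \emph{rational} if it is given by rational bases of its normal spaces. To \emph{compute} a real number means to approximate it within any prescribed positive rational error. For a rational system, $\gamma(\cU)$ is computable and smaller than one, by Corollary~\ref{cor:rates}.

\begin{theorem}\label{th:undecidable}
Consider as input a system $\cU$ of hyperplanes with normal vectors whose entries lie in $\{0,\pm1\}$.
\begin{enumerate}
\item No algorithm distinguishes the case $\gamma_H(\cU)=\gamma(\cU)$ from the case $\gamma_H(\cU)=1$. The same holds for $\gamma_E(\cU)$. In particular, neither rate is computable.
\item No computable function of $\cU$ bounds the least dimension of a space containing an isogonal Euclidean system $\cV$ with $\gamma(\cV)>\gamma(\cU)$, for those $\cU$ that admit such a system.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Gamma_0$ be given by a finite presentation with generators $x_1,\ldots,x_k$. Let $\Gamma$ be the free product of $2k$ copies of $\Gamma_0$, and put
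$$g:=x_1^{(1)}x_1^{(2)}x_2^{(3)}x_2^{(4)}\cdots x_k^{(2k-1)}x_k^{(2k)},$$
where superscripts indicate the copies. Let $\cU$ be the system given by Corollary~\ref{cor:hyperplanes}. For every nontrivial quotient $F$ of $\Gamma_0$, the image of $g$ in the free product of $2k$ copies of $F$ is a product of at least two nontrivial elements from distinct factors. Hence it has infinite order.

If $\Gamma_0$ is trivial, so is $\Gamma$, and $\gamma_H(\cU)=\gamma(\cU)$. Otherwise we take $F=\Gamma_0$ and get $\gamma_H(\cU)=1$. If $\Gamma_0$ has no nontrivial finite quotient, neither does $\Gamma$, and $\gamma_E(\cU)=\gamma(\cU)$. Otherwise we take $F$ finite. By Fact~\ref{fact:groups}(ii), $g$ then has unbounded orders in the finite quotients of $\Gamma$, so $\gamma_E(\cU)=1$. Item~(i) follows from Fact~\ref{fact:undecidable}(i).

Suppose that a computable bound $d$ as in~(ii) exists. If $\Gamma_0$ has a nontrivial finite quotient, there is a slower system in dimension at most $d$. By Theorem~\ref{th:encoding}(ii) and~(iv), $\Gamma$ then has a nontrivial representation on $\R^d$. If $\Gamma_0$ has no such quotient, there is no such representation. Its existence is a question about finitely many polynomial equations and inequalities over $\R$, which is decidable by the Tarski--Seidenberg theorem. This contradicts Fact~\ref{fact:undecidable}(i).
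\end{proof}

\subsection{A fixed number of subspaces}

Theorem~\ref{th:undecidable} leaves room for a different formula for each $m$. We exclude this by storing the input in the values of the angles.

\begin{theorem}\label{th:fixed}
There is an integer $m$ such that no algorithm decides, for rational systems $\cU$ of $m$ subspaces, whether $\gamma_H(\cU)<1$, and no algorithm computes $\gamma_H(\cU)$. The same holds for $\gamma_E(\cU)$.
\end{theorem}
\begin{proof}
\emph{Step 1: words in involutions.} Let $\Gamma_0$ be the group in Fact~\ref{fact:undecidable}(ii), and let $\Lambda:=\Gamma_0*\Gamma_0$. Let $\Gamma:=\Lambda^3\rtimes S_3$, where $S_3$ permutes the factors. This group is finitely presented. Denote by $\chi:\Gamma\to\{\pm1\}$ the sign of the permutation. Let $c_1,\ldots,c_k$ be the involutions
$$(12),\qquad(13),\qquad(x,x^{-1},1)(12),\qquad(x,1,x^{-1})(13),$$
where $x$ runs over the generators of $\Lambda$. They satisfy $\chi(c_i)=-1$, and their products include $(x,x^{-1},1)$ and $(x,1,x^{-1})$.

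For a word $w$ in $\Gamma_0$, let $w'$ and $w''$ be its two copies in $\Lambda$. We can write down products of the $c_i$ of the forms $(w',*,1)$ and $(w'',1,*)$. Their commutator is an explicit word
$$g:=([w',w''],1,1)=c_{i_1}\cdots c_{i_n},$$
and we may assume $n\geq2$. If $w=1$, then $g=1$. Otherwise $g$ has infinite order. If $w$ is trivial in every finite quotient of $\Gamma_0$, then $g$ is trivial in every finite quotient of $\Gamma$. If instead $w$ survives in a finite quotient $F$, then $g$ has infinite order in the residually finite group $(F*F)^3\rtimes S_3$. In that case $g$ has unbounded orders in the finite quotients of $\Gamma$.

\emph{Step 2: a group independent of $w$.} Let $\widetilde\Gamma$ be obtained from $\Gamma$ by adding generators $y,p,t_1,\ldots,t_k$. With $y':=pyp^{-1}$, we impose the following finitely many relations:
\begin{itemize}[nosep]
\item $y$ and $p$ commute with the generators of $\Gamma$, and $y$ commutes with $y'$;
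\item $t_i^2=1$, and $t_i$ commutes with $y$ and with $c_i$.
\end{itemize}
We apply Section~\ref{sec:encoding} to $\widetilde\Gamma$, with $g_0:=t_1\cdots t_kp$ and with $g_1,\ldots,g_r$ being the words
\begin{equation}\label{eq:marked}
p,\qquad y,\qquad yy'^2,\qquad t_iy,\qquad t_ic_iy\qquad(i=1,\ldots,k).
\end{equation}
The number $m$ of subspaces and the length $\ell$ of $Z_0$ do not depend on $w$.

\emph{Step 3: the system associated with $w$.} Let $\zeta:=(3+4\mathrm i)/5$, which has modulus one and is not a root of unity. Put $\mu_j:=\zeta^{10^j}$ for $j=1,\ldots,n$, and read subscripts modulo $n$. The $4n$ numbers $\pm\mu_j^{\pm1}$ are distinct.

Let $\psi$ be a representation of $\Gamma$ on $K$ that contains $1\oplus\chi$. On $(K\otimes\mathbb C)^n$, regarded as a real space, define a representation $\rho_\psi$ of $\widetilde\Gamma$ as follows. The group $\Gamma$ acts by $\psi$ in each coordinate, and
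$$(y\eta)_j:=\mu_j\eta_j,\qquad(p\eta)_j:=\eta_{j+1},\qquad(t_i\eta)_j:=\begin{cases}\psi(c_i)\eta_j,&i_j=i,\\ \eta_j,&i_j\neq i.\end{cases}$$
All the relations hold. Since $\psi(c_i)$ has both eigenvalues $\pm1$, the spectra of the words~\eqref{eq:marked} do not depend on $\psi$. They are
\begin{equation}\label{eq:spectra}
\begin{gathered}
\sigma(p)=\{\omega:\omega^n=1\},\qquad\sigma(y)=\{\mu_j^{\pm1}\}_j,\qquad\sigma(yy'^2)=\{(\mu_j\mu_{j+1}^2)^{\pm1}\}_j,\\
\sigma(t_iy)=\sigma(y)\cup\{-\mu_j^{\pm1}:i_j=i\},\qquad\sigma(t_ic_iy)=\sigma(y)\cup\{-\mu_j^{\pm1}:i_j\neq i\}.
\end{gathered}
\end{equation}
The representation $\rho_{1\oplus\chi}$ consists of rational matrices, so its cocycle defines a rational system $\cU_w$, computable from $w$. By Theorem~\ref{th:encoding}, the systems isogonal to $\cU_w$ are, up to congruence, those arising from representations that satisfy~\eqref{eq:spectra}.

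\emph{Step 4: nontrivial words.} In $\rho_\psi$ we have $(g_0\eta)_j=\psi(c_{i_j})\eta_{j+1}$. Fact~\ref{fact:shift} gives
$$\phi(\rho_\psi(g_0))=\phi(\psi(g))/n.$$
Take for $\psi$ the sum of $1\oplus\chi$ and the regular representation of $\Gamma$, or of a finite quotient of $\Gamma$. By Step~1 and Theorem~\ref{th:encoding}(iii), we get $\lambda_H(\cU_w)=0$ if $w\neq1$, and $\lambda_E(\cU_w)=0$ if $w$ survives in some finite quotient.

\emph{Step 5: trivial words.} Let $\rho$ be any representation satisfying~\eqref{eq:spectra}. We claim that $\rho(g)=I$ implies $\rho(g_0)^n=I$. We complexify and omit $\rho$ from the notation. The space is the sum of the eigenspaces $L_j:=\ker(y-\mu_jI)$ and their complex conjugates. Each $L_j$ is invariant under $\Gamma$, $y'$ and the $t_i$.

The operator $y'$ has the same finite spectrum as $y$. If it has the eigenvalue $\mu_l^{\pm1}$ on $L_j$, then $\mu_j\mu_l^{\pm2}\in\sigma(yy'^2)$. Hence
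$$10^j\pm2\cdot10^l=\pm(10^u+2\cdot10^{v})\quad\text{for some }u,v\in\{1,\ldots,n\}\text{ with }v\equiv u+1\pmod n,$$
where the two signs are independent. A combination of distinct powers of $10$ with integer coefficients of modulus at most $5$ vanishes only if all the coefficients do. Thus both signs are positive, $u=j$ and $v=l$. It follows that $y'=\mu_{j+1}I$ on $L_j$, that is, $p^{-1}L_j\subset L_{j+1}$. Since $p^n=I$ by~\eqref{eq:spectra}, we have $pL_{j+1}=L_j$.

Both $t_i$ and $t_ic_i$ are involutions preserving $L_j$. If $i_j\neq i$, then $-\mu_j\notin\sigma(t_iy)$, so $t_i=I$ on $L_j$. If $i_j=i$, then $-\mu_j\notin\sigma(t_ic_iy)$, so $t_i=c_i$ on $L_j$. Therefore $g_0=c_{i_j}p$ on $L_{j+1}$. As $p$ commutes with $\Gamma$, we obtain
$$g_0^n=c_{i_j}c_{i_{j+1}}\cdots c_{i_{j-1}}\quad\text{on }L_j.$$
The right-hand side is a conjugate of $g$, and the claim follows.

If $w=1$, the claim and Theorem~\ref{th:encoding}(iii) give
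$$\lambda_H(\cU_w)\geq\tfrac13\sin^2\frac\pi{n\ell}.$$
If $w$ is trivial in every finite quotient, the same bound holds for $\lambda_E(\cU_w)$, by Fact~\ref{fact:groups}(i). This bound is positive and computable from $w$. In view of Step~4 and Corollary~\ref{cor:rates}, each algorithm excluded in the statement would contradict Fact~\ref{fact:undecidable}(ii).
\end{proof}

\begin{remark}
By Proposition~\ref{prop:methods}, it is equally undecidable whether the angles of $\cU$ guarantee a uniform contraction factor smaller than one for cyclic projections, or for some $p\in\mathcal P$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The optimal rate of AAMR is an explicit function of the angles, valid in all Hilbert spaces, for two subspaces and for systems with independent normal spaces. For general systems, pairwise angles can encode any finitely presented group. As a result, a rate that is exact in every finite dimension can fail completely in $\ell^2$, and neither the Euclidean nor the Hilbert optimal rate is computable.

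The negative results have two limits. First, they use exact angles. After enlarging the space, any Euclidean system can be perturbed into one with independent normal spaces, to which Theorem~\ref{th:independent} applies. Second, they use many subspaces, and we have not tried to minimize their number. We do not know whether either phenomenon occurs for three subspaces.

\end{document}
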